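\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\calO}{{\cal O}}
\newcommand{\calL}{{\cal L}}
\newcommand{\calG}{{\cal G}}
\newcommand{\calH}{{\cal H}}
\newcommand{\calP}{{\cal P}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\dfc}{\operatorname{def}}
\newcommand{\Dav}{D_{\rm av}}
\newcommand{\Dmax}{D_{\max}}
\newcommand{\dfree}{d_{\rm free}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Time--Invariant Linear Tree Codes over Prime Fields That Attain the Hamming Distortion--Rate Function on the Average Attain It in the Worst Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study linear time--invariant tree codes, that is, convolutional codes of finite or infinite memory, over a prime field and under the Hamming distortion measure. The numbers $k$ of inputs and $n$ of outputs per branch are fixed. We prove that if the average distortion of such a code for the uniform source is close to the distortion--rate function, then so is its distortion for the worst individual sequence, uniformly in the memory. We also give an algebraic condition under which both are close to it. For $k=n-1$, the normalized covering radii of a sequence of codes tend to the sphere--covering bound if and only if the free distances tend to infinity. For $k=1$, the same holds with the dual free distances. For codes that attain the bound, the free energy formula of the directed polymer in a random medium is the exact worst--case value over all source sequences.

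\vspace{0.4cm}
\noindent
{\bf Index Terms:} tree coding, convolutional codes, individual sequences, covering radius, free distance, rate--distortion theory, directed polymer.
\end{abstract}

\section{Introduction}

The coding theorems for tree source codes, due to Jelinek \cite{Jelinek}, Gallager \cite{Gallager}, and Davis and Hellman \cite{DH}, concern the average distortion of a randomly drawn code. The same is true of the trellis coding theorem of Viterbi and Omura \cite{VO}, and Gray's theorem on time--invariant trellis codes \cite{Gray} is likewise an existence result. Merhav \cite{Merhav} identified the random tree code with a directed polymer in a random medium (DPRM). From the known free energy of that model \cite{BPP}, he deduced that under a symmetry condition the distortion--rate function $D(R)$ is attained for every individual source sequence, with probability one over the code.

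That theorem leaves open which codes have this property. Its code carries an independent random label on each branch of an infinite tree, and its exceptional set of codes depends on the source sequence. For block codes, random linear codes and direct sums of short optimal codes are known to meet the sphere--covering bound \cite{CHLL}. For a given convolutional code, one can compute the covering radius \cite{CFR} and the average distortion \cite{KL}, and there is numerical evidence of convergence to $D(R)$ as the memory grows \cite{Onishi}. Necessary conditions for optimality of stationary codes appear in \cite{MGL}; see also \cite{Balin}. We know of no earlier criterion that certifies that a given family of convolutional codes approaches $D(R)$ for all source sequences.

The main message of this paper is that linearity and time invariance can take the place of the random labels. Fix a prime field, the Hamming distortion measure, and the numbers $k$ and $n$ of inputs and outputs per branch. We show that {\it every} linear time--invariant tree code that is nearly optimal on the average, for the uniform source, is nearly optimal in the worst case (Theorem \ref{thm1}). No such statement holds for general codebooks. Deleting the codewords in a large ball around a randomly chosen sequence leaves the average distortion essentially unchanged and creates a deep hole.

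We then show that near--optimality follows from a condition on vectors of low weight (Theorem \ref{thm2}). For $k=n-1$ and for $k=1$ the condition is also necessary, and it says that the free distance, respectively the dual free distance, is large. For example, the binary rate--$1/2$ tree code whose branch at time $t$ is labeled by
$$(u_t,\;u_t+u_{t-1}+u_{t-4}+u_{t-9}+u_{t-16}+\cdots)$$
comes within relative distance $0.1100\ldots+o(1)$ of every binary sequence. The squares may be replaced by any set of nonnegative integers that is not eventually periodic, and by no other set. The bounds that our proofs give are enormous, and we make no claim about the speed of convergence.

Several ideas in the proofs have earlier sources. The growth of entropy under convolution is used here in the spirit of Shamai and Wyner \cite{SW} and of Hochman's work on self--similar measures \cite{Hochman}, which Rapaport and Varj\'u \cite{RV} adapted to function fields of characteristic zero. Our encoder samples from a posterior distribution, as does that of Korada and Urbanke \cite{KU}. The passage from positive entropy to equidistribution is reminiscent of Host's theorem \cite{Host}. A precedent for deducing Shannon optimality from structure alone is the theorem of Kudekar {\it et al.} \cite{Kudekar} on doubly transitive codes over erasure channels.

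The paper is organized as follows. Section 2 fixes the notation and collects background. Section 3 states and proves the results, and Section 4 summarizes them.

\section{Notation Conventions and Background}

\subsection{Notation Conventions}

Throughout, $p$ is a prime, $\F$ is the field with $p$ elements, $1\le k<n$, and $r=n-k$. Entropies and mutual informations are taken to base $p$, and $\bE$ denotes expectation. For sets of integers, $A+B$ and $A-B$ are the sets of sums and of differences, and $2B=B+B$. A set $B$ is {\it symmetric} if $0\in B=-B$.

Let $\calO=\F[[z]]$ be the ring of formal power series and $K=\F((z))$ the field of formal Laurent series. We regard $v=\sum_tv_tz^t\in K^n$ as a sequence of vectors $v_t\in\F^n$ indexed by time. Its {\it weight} $\wt(v)$ is its number of nonzero letters, and its {\it support} is $\{t:v_t\ne0\}$. For a finite set $A\subset\Z$ and an $\F$--subspace $M\subseteq K^n$, we write $v|_A$ and $M|_A$ for the restrictions to the times in $A$, and
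$$[v]_{A,M}=v|_A \bmod M|_A.$$
For $M\subseteq M'$ we put $|M':M|=\dim_\F(M'/M)$. The symbol $\dim$ alone denotes dimension over $K$.

A {\it lattice} in a finite--dimensional $K$--space is the $\calO$--span of a basis. A {\it lattice over} a subspace $C\subseteq K^n$ is the preimage of a lattice in $K^n/C$. We use three standard facts.
\begin{itemize}
\item If $L'\subseteq L$ are lattices, then $L$ has a basis $\{f_i\}$ such that $\{z^{m_i}f_i\}$ is a basis of $L'$, where $m_i\ge0$ and $\sum_im_i=|L:L'|$ (elementary divisors).
\item Vectors whose classes form an $\F$--basis of $L/zL$ form a basis of $L$.
\item If $\calL$ is a lattice in $K^n$, then $C\cap\calL$ is a lattice in $C$, and each of its bases extends to a basis of $\calL$.
\end{itemize}

\subsection{Background}

A linear time--invariant tree code maps inputs $u_0,u_1,\ldots\in\F^k$ to the reproduction vectors $y_t=\sum_{i=0}^tu_{t-i}G_i\in\F^n$, where $G_0$ has rank $k$. The decoder has no delay, the tree has branching ratio $p^k$, and the rate is $R=(k/n)\ln p$ nats per source letter. We identify the code with the row space $C\subset K^n$ of $G(z)=\sum_iG_iz^i$. Every $k$--dimensional subspace arises in this way, and from now on a {\it code} means such a subspace. The ordinary convolutional codes are those with a polynomial generator matrix.

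The infinite paths of the tree form the lattice $L_0=C\cap\calO^n$. The paths of depth $T$ form the linear block code $C_T=L_0|_{[0,T)}$, of dimension $kT$. With $X$ uniform on $\F^{nT}$, define
$$\Dav(C)=\lim_{T\to\infty}\frac{\bE\min_{y\in C_T}\wt(X-y)}{nT},\qquad
\Dmax(C)=\lim_{T\to\infty}\max_{x\in\F^{nT}}\frac{\min_{y\in C_T}\wt(x-y)}{nT}.$$
The limits exist by subadditivity, since every subtree is a coset of the whole tree. The quantity $\Dmax(C)$ is the normalized covering radius.

For $0<\delta<1-1/p$, let $P_\delta$ give mass $1-\delta$ to zero and mass $\delta/(p-1)$ to every other letter. The distortion--rate function $D=D(R)$ of the uniform source is defined by $H(P_D)=r/n$. It is also the sphere--covering bound, and $D\le\Dav(C)\le\Dmax(C)$. In this setting the DPRM free energy of \cite{BPP,Merhav} is
\begin{equation}\label{dprm}
f(\beta)=\phi(\min\{\beta,\beta_c\}),\qquad
\phi(\beta)=\frac1\beta\left[R+\ln\frac{1+(p-1)e^{-\beta}}{p}\right],
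\end{equation}
where $\beta_c=\ln[(p-1)(1-D)/D]$ and $\phi(\beta_c)=-D$.

The free distance $\dfree(C)$ is the least weight of a nonzero vector of $C$, and it may be infinite. The dual free distance is $d^\perp(C)=\dfree(C^\perp)$. Reversing time, we see that $d^\perp(C)$ is the least number of letters involved in a nonzero, finitely supported $\F$--linear functional that vanishes on $C$. Hence
\begin{equation}\label{onto}
C|_A=(\F^n)^A\qquad\mbox{whenever }n|A|<d^\perp(C).
\end{equation}

We use Pinsker's inequality and two other published inequalities. Marton's inequality \cite{Marton} states that a product measure $\mu$ on $\F^N$ and an arbitrary probability measure $\nu$ can be coupled with expected Hamming distance at most $\sqrt{N\,{\rm KL}(\nu\|\mu)/2}$, where the divergence is in nats. Shearer's inequality \cite{CGFS} implies that for finite--valued random variables $\{\omega_t\}$ and finite nonempty sets $A,\Lambda\subset\Z$,
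\begin{equation}\label{shearer}
H(\omega_A)\le\frac1{|\Lambda|}\sum_{t\in A-\Lambda}H(\omega_{\Lambda+t}).
\end{equation}

Finally, we need almost invariant sets whose size is bounded regardless of how far apart the taps of the code are. The random partition in the next proof is a standard device \cite{CKR}.

\begin{lemma}\label{folner}
For every finite symmetric $B\subset\Z$ and $\eta>0$ there is a nonempty set $\Lambda=\Lambda(B,\eta)$, of size bounded in terms of $|B|$ and $\eta$ only, with the following properties.
\begin{enumerate}
\item[(a)] At most $\eta|\Lambda|$ of the sets $t+B$ meet both $\Lambda$ and its complement.
\item[(b)] For every finite $\Omega\subset\Z$, there is a partition of $\Z$ into cells, each contained in a translate of $\Lambda$, such that $t+B$ lies in a single cell for all but $\eta|\Omega|$ points $t\in\Omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
The $m$--fold sumset $mB$ has at most $(m+1)^{|B|}$ elements. Hence $|(m+1)B|\le(1+\eta)|(m-1)B|$ for some bounded $m\ge1$. Take $\Lambda=mB$. Every $t$ counted in (a) lies in $(m+1)B\setminus(m-1)B$, which proves (a).

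For (b), give the integers independent labels uniform on $[0,1]$, and group the points $t$ according to the element of $t-\Lambda$ with the smallest label. The set $t+B$ lies in one cell if the smallest label of $\bigcup_{b\in B}(t+b-\Lambda)$ is attained in $\bigcap_{b\in B}(t+b-\Lambda)$. By (a), this fails with probability at most $\eta$, so some labeling satisfies (b).
\end{proof}

\section{Main Result}

\subsection{Statements}

\begin{theorem}\label{thm1}
Fix a prime $p$ and integers $1\le k<n$. For every $\epsilon>0$ there is an $\eta>0$ such that every code $C$, of finite or infinite memory, satisfies
$$\Dav(C)\le D(R)+\eta\quad\Longrightarrow\quad\Dmax(C)\le D(R)+\epsilon.$$
In particular, $\Dav(C)=D(R)$ if and only if $\Dmax(C)=D(R)$.
\end{theorem}

We call $C$ {\it $w$--balanced} if $\dim(E\cap C)\le(k/n)\dim E$ for every subspace $E\subseteq K^n$ that is spanned by vectors of weight at most $w$.

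\begin{theorem}\label{thm2}
Fix $p$, $k$ and $n$ as above.
\begin{enumerate}
\item[(a)] For every $\epsilon>0$ there is a $w$ such that every $w$--balanced code has $\Dmax(C)\le D(R)+\epsilon$.
\item[(b)] For every $w$ there is an $\epsilon>0$ such that every code with $\min\{\dfree(C),d^\perp(C)\}\le w$ has $\Dav(C)\ge D(R)+\epsilon$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor1}
Let $C^{(1)},C^{(2)},\ldots$ be codes with the same $p$, $k$ and $n$.
\begin{enumerate}
\item[(a)] If $k=n-1$, then $\Dmax(C^{(m)})\to D(R)$ if and only if $\dfree(C^{(m)})\to\infty$.
\item[(b)] If $k=1$, then $\Dmax(C^{(m)})\to D(R)$ if and only if $d^\perp(C^{(m)})\to\infty$. A single code with $k=1$ has $\Dmax=D(R)$ if and only if its $n$ generator series are linearly independent over $\F(z)$.
\item[(c)] For any $k$ and $n$, let $\vartheta\in\calO$ be transcendental over $\F(z)$, for instance $\vartheta=\sum_{j\ge1}z^{j!}$. Let $G'$ be the $k\times r$ matrix with entries $G'_{ab}=\vartheta^{\,2^{(a-1)r+b}}$. Then the code generated by $[I_k\,|\,G']$ has $\Dmax=D(R)$.
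\end{enumerate}
\end{corollary}

Define the partition function $Z_T(\beta,x)=\sum_{y\in C_T}e^{-\beta\wt(x-y)}$.

\begin{corollary}\label{cor2}
If a code satisfies $\Dav(C)=D(R)$, then for every $\beta>0$,
$$\lim_{T\to\infty}\;\min_{x\in\F^{nT}}\frac{\ln Z_T(\beta,x)}{nT\beta}=f(\beta).$$
\end{corollary}

For a fixed code one cannot ask for the limit $f(\beta)$ at every $x$, because $x$ may be a codeword.

The proofs go through the entropy of the syndrome of memoryless noise. Subsections \ref{sinfo} and \ref{sdich} show that this entropy is nearly maximal if the code is good on the average or is balanced. Subsection \ref{slattice} turns this into a change of coordinates of bounded weight. In the new coordinates, each time step has $k$ digits that the encoder controls and $r$ digits that it can change at a bounded cost. Subsection \ref{senc} describes an encoder that seldom changes these $r$ digits, provided that they look uniform given the nearby past. Subsection \ref{sunif} proves that they do look uniform, whatever the source sequence is.

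\subsection{An Information Function on Pairs of Subspaces}\label{sinfo}

Let the letters of $\{N_t\}_{t\in\Z}$, $N_t\in\F^n$, be i.i.d.\ with law $P_\delta$, and let $h=H(P_\delta)$. For finite $A$, put $N^A=\sum_{t\in A}N_tz^t$. For $\F$--subspaces $M\subseteq M'$ of $K^n$ with $|M':M|<\infty$, define
\begin{align*}
H_A(M,M')&=H(N^A\bmod M\mid N^A\bmod M'),\\
J_A(M,M')&=|M':M|-H_A(M,M')=I(V;\,N^A+V\bmod M),
\end{align*}
where $V$ is uniform on $M'/M$ and independent of $N$. By data processing, $J_A$ decreases and $H_A$ increases as $A$ grows. We denote their limits as $A\uparrow\Z$ by $J(M,M')$ and $H(M,M')$. They have the following properties.
\begin{itemize}
\item[(P1)] All four functions are nonnegative and additive along chains $M\subseteq M'\subseteq M''$.
\item[(P2)] $J(M+U,M'+U)\le J(M,M')$ for every $\F$--subspace $U$, by data processing.
\item[(P3)] $J(zM,zM')=J(M,M')$.
\end{itemize}

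For a $K$--subspace $C$ of any dimension, let $S_t(C)=H(N^{[0,t)}\bmod(C+z^t\calO^n))$ be the entropy of the syndrome of the first $t$ noise vectors. Then
\begin{equation}\label{incr}
S_{t+1}(C)-S_t(C)=H_{[-t,0]}(C+z\calO^n,C+\calO^n).
\end{equation}
Noise at positive times lies in $z\calO^n$, so the right side increases to $S(C):=H(C+z\calO^n,C+\calO^n)$. Consequently, $S_t(C)/t$ increases to $S(C)$ as well.
\begin{itemize}
\item[(P4)] $H(z\calL,\calL)=S(C)$ for every lattice $\calL$ over $C$. In particular, $H(z\calL,\calL)=nh$ for every lattice in $K^n$.
\end{itemize}
To prove (P4) for two nested lattices $\calL\subseteq\calL'$, expand $H(z\calL,\calL')$ once through $\calL$ and once through $z\calL'$, and use (P3). Any two lattices over $C$ are contained in their sum.

For a code $C$, we put $\Gamma(C)=r-S(C)\ge0$. A star, as in $S_t^*$ and $\Gamma^*$, indicates the choice $\delta=D$.

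\begin{lemma}\label{avg}
(a) Every code satisfies $\Gamma^*(C)\le n\beta_c^{3/2}\sqrt{\Dav(C)-D}\,/\ln p$.

(b) If $\min\{\dfree(C),d^\perp(C)\}\le w$, then $\Gamma^*(C)$ is at least a positive constant depending only on $p,k,n,w$.
\end{lemma}

\begin{proof}
(a) Choose a word of least weight in each coset of $C_T$. Let $\nu$ be uniform on these $p^{rT}$ words, let $nTD_T$ be their mean weight, and let $\mu=P_D^{nT}$. Since $H(\nu)=H(\mu)$, we have ${\rm KL}(\nu\|\mu)=\beta_cnT(D_T-D)$. The function $v\mapsto-\ln\mu(v+C_T)$ changes by at most $\beta_c$ when one letter changes. Its mean under $\mu$ is $S_T^*(C)\ln p$. Its mean under $\nu$ is at least $rT\ln p$, by Jensen's inequality. Marton's inequality therefore gives
$$[rT-S^*_T(C)]\ln p\le\beta_c\,nT\sqrt{\beta_c(D_T-D)/2},$$
and we let $T\to\infty$.

(b) Suppose that a nonzero functional $\psi$ involving at most $w$ letters vanishes on $C$. Shift it so that the last time it involves is $0$. It then vanishes on $C+z\calO^n$ but not on $C+\calO^n$, so $\Gamma^*(C)\ge1-H(\psi(N))$ by data processing. The nontrivial Fourier coefficients of $\psi(N)$ are at least $[1-pD/(p-1)]^w>0$, and so its entropy is bounded away from $1$.

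Suppose next that $y\in C$ is nonzero and has weight at most $w$. Shift it so that its support starts at time $0$. Write $N$ for $N^{[0,T)}$. Since $nh=r$,
$$rT-S_T^*(C)=\sum_{j<T}H(N_j\mid N_0,\ldots,N_{j-1},\,N\bmod C_T).$$
Whenever $z^jy$ is supported in $[0,T)$, the $j$--th term is at least $H(N\mid N\bmod\F z^jy)$. This is bounded below, since the $p$ candidates for $N$ have probability ratios at most $e^{\beta_cw}$.
\end{proof}

\subsection{A Dichotomy, and Balanced Codes}\label{sdich}

\begin{lemma}\label{dich}
For all $\epsilon,\eta>0$ there is a $w_*=w_*(p,n,\epsilon,\eta)$ such that for every $K$--subspace $C\subseteq K^n$ and every lattice $\calL$ over $C$, at least one of the following holds.
\begin{enumerate}
\item[(A)] There are nonempty sets $A,\Lambda$ of size at most $w_*$ with
$$H_A(z\calL,\calL)\ge H(N^\Lambda\bmod C)/|\Lambda|-\eta.$$
\item[(B)] There is a vector $e\in z^{-1}\calL\setminus\calL$ with $\wt(e)\le w_*$ and $J(\calL,\calL+\F e)\le(\epsilon/\wt(e))^2$.
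\end{enumerate}
\end{lemma}

We call a vector as in (B) {\it admissible} for $\calL$. Note that $\calL+\F e$ is again a lattice over $C$.

\begin{proof}
Write $a(A)=H_A(z\calL,\calL)$, and suppose that (A) fails for the $w_*$ specified at the end. As $j$ runs through $\Z$, the vectors of $z^j\calL$ supported in a finite set $\Lambda$ form a decreasing chain. It starts with all vectors supported in $\Lambda$ and ends with those in $C$. By the chain rule,
\begin{equation}\label{total}
\sum_{j\in\Z}a(\Lambda-j)=H(N^\Lambda\bmod C),
\end{equation}
and at most $n|\Lambda|$ terms are nonzero.

We construct disjoint sets $A_1,A_2,\ldots$ with $a(A_i)\ge\eta/(2n)$. Given $A_1,\ldots,A_{i-1}$, let $B$ be the smallest symmetric set containing them, and let $\Lambda=\Lambda(B,\eta/(2n))$. Write the right side of (\ref{total}) as $s|\Lambda|$, where $s\le n$. The set $\Lambda-j$ meets $B$ for at most $(1+\eta/(2n))|\Lambda|$ values of $j$. Since (A) fails, each of these terms is less than $s-\eta$, so together they contribute at most $(s-\eta/2)|\Lambda|$. Hence some $A_i=\Lambda-j$ is disjoint from $B$ and has $a(A_i)\ge\eta/(2n)$. Moreover, $|A_i|\le\ell_i$ for a sequence $\{\ell_i\}$ depending only on $n$ and $\eta$.

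Let $\mu_i$ be the conditional law of $N^{A_i}\bmod z\calL$ given $N^{A_i}\bmod\calL$. Up to translation, it is a random probability measure on the group $\calL/z\calL$, which has at most $p^n$ elements. The $\mu_i$ are independent. Since $\bE H(\mu_i)\ge\eta/(2n)$, the quantity $\bE[1-\sum_x\mu_i(x)^2]$ is bounded away from zero. Thus there is a nonzero $v_i\in\calL/z\calL$ with
$$\bE\sum_x\mu_i(x)\mu_i(x+v_i)\ge c_1=c_1(p,n,\eta)>0.$$
In particular, $v_i$ is represented by a difference of two values of $N^{A_i}$, which has weight at most $n\ell_i$. Also, every character $\chi$ with $\chi(v_i)\ne1$ satisfies
$$\bE|\hat\mu_i(\chi)|^2\le1-c_1[1-\cos(2\pi/p)].$$

Suppose that $m$ of the $v_i$ equal the same $v$. Let $\mu$ be the convolution of the corresponding $\mu_i$, and let $\bar\mu$ be the average of its translates by $\F v$. By independence and Parseval's identity, $\bE\|\mu-\bar\mu\|_2^2$ is exponentially small in $m$. Revealing each $N^{A_i}\bmod\calL$ can only increase the mutual information that defines $J$, so
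$$J(z\calL,z\calL+\F v)\le\bE[H(\bar\mu)-H(\mu)].$$
The right side tends to zero as $m\to\infty$, at a rate depending only on $p,n,\eta$. Let $m_i$ be a value of $m$ beyond which it is at most $(\epsilon/(n\ell_i))^2$.

In any infinite sequence over $p^n$ symbols, some symbol occurs infinitely often. By compactness, there is an $I$ such that every such sequence of length $I$ has a position $i$ whose symbol occurs at least $m_i$ times. Put $w_*=n\max_{i\le I}\ell_i$. The construction can then be carried out for $I$ steps, and $z^{-1}$ times the representative of that $v_i$ is admissible.
\end{proof}

\begin{proposition}\label{balanced}
For every $\eta'>0$ there is a $w$ such that every $w$--balanced code has $\Gamma^*(C)\le\eta'$.
\end{proposition}

\begin{proof}
Take $\delta=D$, so that $h=r/n$. Choose $\epsilon,\eta$ with $\eta+n^2\epsilon^2\le\eta'$, and put $w=nw_*$.

We first prove a claim. Let $C'$ be a subspace of codimension $r'\ge1$ such that every lattice over $C'$ has an admissible vector. Then some $v\notin C'$ satisfies
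\begin{equation}\label{line}
S(C')\ge S(C'+Kv)+1-n\epsilon^2.
\end{equation}
Start from $\calL_0=C'+\calO^n$ and adjoin $r'm$ admissible vectors in succession. The resulting lattice $\calL$ has $J(\calL_0,\calL)\le n\epsilon^2m$. By elementary divisors, $z^{-m}v_m\in\calL$ for some $v_m\in\calO^n\setminus z\calL_0$. By (P1) and (P3), $H(z^m\calL_0,z^m\calL_0+\calO v_m)\ge m(1-n\epsilon^2)$. Therefore
$$mS(C')=H(z^m\calL_0,\calL_0)\ge m(1-n\epsilon^2)+H_{[0,m)}(z^m\calL_0+\calO v_m,\calL_0).$$
The last term is $S_m(C'+Kv_m)$, because $(C'+Kv_m)\cap\calO^n=(C'\cap\calO^n)+\calO v_m$. Hence, for every $t\le m$,
$$S(C')\ge1-n\epsilon^2+S_t(C'+Kv_m)/t.$$
The right side depends only on $v_m\bmod z^t$. Taking a limit point $v$ of $\{v_m\}$ in the compact set $\calO^n\setminus z\calL_0$, and then letting $t\to\infty$, proves (\ref{line}).

Now apply the claim repeatedly, starting from $C$. We end at a subspace $C'\supseteq C$ such that (A) holds for some lattice over $C'$; this is trivially so if $C'=K^n$. Let $E$ be spanned by the vectors of $C'$ of weight at most $w$. With $\Lambda$ as in (A), property (P4) gives
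$$S(C')+\eta\ge\frac{H(N^\Lambda\bmod C')}{|\Lambda|}=\frac{H(N^\Lambda\bmod E)}{|\Lambda|}\ge(n-\dim E)h.$$
The last step holds because $N^\Lambda$ is determined by its class modulo $E$ and by a suitable set of $\dim E$ of its $n$ components. Since $E+C\subseteq C'$ and $C$ is $w$--balanced,
$$\dim C'-k\ge\dim E-\dim(E\cap C)\ge h\dim E.$$
Adding up, $S(C)\ge S(C')+\dim C'-k-n^2\epsilon^2\ge r-\eta'$.
\end{proof}

The next three subsections prove the following statement, which is the core of the paper.

\begin{proposition}\label{core}
For every sufficiently small $\epsilon>0$ there is a $d_0=d_0(p,k,n,\epsilon)$ such that every code with $\Gamma^*(C)<\epsilon^n/2$ and $d^\perp(C)>d_0$ satisfies
$$\Dmax(C)\le D+(3+\sqrt{\ln p})\,\epsilon.$$
\end{proposition}

\subsection{A Lattice with a Basis of Bounded Weight}\label{slattice}

From now on, each noise letter is the sum of a $P_D$ letter and an independent letter that is uniform with probability $\epsilon$ and zero otherwise. Its law is $P_\delta$ with $D<\delta\le D+\epsilon$, and $\Gamma(C)\le\Gamma^*(C)$ by data processing. We take $\epsilon<1/2$ so small that $\epsilon^2<1-h$. Put
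$$\gamma=\epsilon^n,\qquad c_0=\gamma/(2k),\qquad w_*=w_*(p,n,\epsilon,c_0/2).$$
A quantity is called {\it bounded} if it is bounded in terms of $p,k,n,\epsilon$.

\begin{lemma}\label{lattice}
If $\Gamma^*(C)<\gamma/2$, then there is a lattice $\calL$ in $K^n$ that has both of the following.
\begin{enumerate}
\item[(a)] A basis $b_1,\ldots,b_n$ of vectors of weight at most $nw_*$.
\item[(b)] A basis $g_1,\ldots,g_k,e_1,\ldots,e_r$, in which the $g$'s are a basis of $C\cap\calL$, $\wt(e_i)\le w_*$, and
\begin{equation}\label{cheap}
J(M_{i-1},M_i)\le(\epsilon/\wt(e_i))^2,\qquad
M_i:=z\calL+{\rm span}_\F\{g_1,\ldots,g_k,e_1,\ldots,e_i\}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Choose unit vectors $f_1,\ldots,f_r$ with $\calO^n=L_0\oplus\bigoplus_i\calO f_i$, and let $U_\tau=\bigoplus_iz^\tau\calO f_i$. Fix $m$ with $rm-S_m^*(C)\le\gamma m/2$. For every lattice $L$ in $C$ containing $z^{km}L_0$, and for $t=\tau-1-km\ge0$, properties (P2) and (P3) give
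$$J(L+U_\tau,L+U_{\tau-1})\le J(L_0+z^{t+1}\calO^n,L_0+z^t\calO^n)=r-[S_{t+1}(C)-S_t(C)].$$
The right side tends to $\Gamma(C)<\epsilon^2$. We fix $\tau\ge m$ so large that, for all these $L$,
\begin{equation}\label{start}
J(L+U_\tau,L+U_{\tau-1})\le\epsilon^2.
\end{equation}

{\it Step 1: a lattice in $C$ with no predictable digit.} For lattices $L'\subseteq L$ in $C$, write $H^\tau(L',L)=H(L'+U_\tau,L+U_\tau)$. We claim that there is an $L$, with $z^{km}L_0\subseteq L\subseteq L_0$, such that
\begin{equation}\label{unpred}
H^\tau(L',L)\ge c_0\quad\mbox{for every sublattice $L'$ with $|L:L'|=1$.}
\end{equation}
Otherwise we can descend from $L_0$ for $km$ steps and reach a lattice $L''$ with $H^\tau(L'',L_0)<\gamma m/2$. By elementary divisors, $L''\subseteq M:=z^mL_0+(C'\cap L_0)$ for some hyperplane $C'$ of $C$. Hence $H^\tau(M,L_0)<\gamma m/2$.

We bound the same quantity from below. By (P4), $H(z^m(L_0+U_\tau),L_0+U_\tau)=mnh$. Since $|U_\tau:z^mU_\tau|=rm$, it follows that $H^\tau(z^mL_0,L_0)\ge m(nh-r)$. Next, adding $z^m\calO^n$ to the pair $z^mL_0+U_\tau\subseteq M+U_\tau$ preserves its index, so (P2) gives
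$$H^\tau(z^mL_0,M)\le H(z^m\calO^n,M+z^m\calO^n)=mnh-S_m(C').$$
Subtracting, $H^\tau(M,L_0)\ge S_m(C')-rm$.

At each time, the noise added to the $P_D$ noise is uniform on $\F^n$ with probability $\gamma$. In that case the $r+1$ new syndrome digits of $C'$ are uniform. Conditioning on the earlier added noise and using concavity of entropy, we get
$$S_m(C')\ge\gamma(r+1)m+(1-\gamma)S_m^*(C')\ge\gamma(r+1)m+(1-\gamma)S_m^*(C)\ge rm+\gamma m/2.$$
This contradiction proves the claim.

{\it Step 2: adjoining admissible vectors.} We use Lemma \ref{dich} with the subspace $\{0\}$ and $\eta=c_0/2$. Start from $L+U_\tau$ and adjoin $z^{\tau-1}f_1,\ldots,z^{\tau-1}f_r$ in turn. These are admissible by (\ref{start}). Then continue to adjoin admissible vectors as long as possible.

The process terminates. To see this, fix $t$ with $z^t\calO^n\subseteq L+U_\tau$. For any lattice $\calL'\supseteq z^t\calO^n$, the class $N^A\bmod z^t\calO^n$ is determined by $N^A\bmod\calL'$ and by the letters of $N^A$ on an information set of the finite code $\calL'/z^t\calO^n$. Hence
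$$J(z^t\calO^n,\calL')\ge(1-h)\,|\calL':z^t\calO^n|.$$
Each step increases the index by one and the left side by at most $\epsilon^2<1-h$, so there are finitely many steps. Let $\calL$ be the final lattice. Note that $U_\tau\subseteq z\calL$.

{\it Step 3: proof of (b).} Choose a basis $g_1,\ldots,g_k$ of $C\cap\calL$. Then $L+U_\tau\subseteq M_0$, so the adjoined vectors span $\calL/M_0$. Go through them in the order in which they were adjoined, and keep each one that is independent modulo $M_0$ of those before it. This gives $e_1,\ldots,e_r$. The lattice to which $e_i$ was adjoined lies in $M_{i-1}$, so (\ref{cheap}) follows from admissibility and (P2).

{\it Step 4: proof of (a).} Let $z\calL\subseteq M\subset\calL$ with $|\calL:M|=1$. We claim that $H(M,\calL)\ge c_0$. If $L\not\subseteq M$, apply (\ref{unpred}) to $L'=L\cap M$ and then (P2). If $L\subseteq M$, apply (P2) to the first adjoined vector outside $M$; this gives $J(M,\calL)\le\epsilon^2\le1-c_0$.

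Since $\calL$ has no admissible vector, alternative (A) holds. By (P4), there is a set $A$ with $|A|\le w_*$ and $H_A(z\calL,\calL)\ge H(z\calL,\calL)-c_0/2$. Since $H_A(z\calL,M)\le H(z\calL,M)$, additivity gives $H_A(M,\calL)\ge c_0/2>0$. Thus two values of $N^A$ differ by a vector of $\calL\setminus M$. This holds for every $M$, so the vectors of $\calL$ supported in $A$ span $\calL/z\calL$. They therefore contain a basis of $\calL$.
\end{proof}

\subsection{The Encoder}\label{senc}

Take $\calL$ and its two bases from Lemma \ref{lattice}. Multiplying them by a power of $z$, we may assume that $\calL\subseteq\calO^n$. From now on, $L$ denotes $C\cap\calL$. We write $u\cdot g=\sum_iu^ig_i$ and $a\cdot e=\sum_ia^ie_i$.

\paragraph{Local coordinates.}
The adjugate of the matrix with columns $b_1,\ldots,b_n$, multiplied by a suitable power of $z$, maps $\calL$ onto $\calO^n$. Its entries are Laurent polynomials of bounded weight. Multiplying it by a constant invertible matrix, we obtain a matrix $\Xi$ that also maps $g_1,\ldots,g_k,e_1,\ldots,e_r$ to the unit vectors modulo $z$. Let $\xi_j(v)\in\F^n$ be the coefficient of $z^j$ in $\Xi v$. Then $\xi_j$ vanishes on $z^{j+1}\calL$, and
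\begin{equation}\label{xi}
\xi_j\bigl(z^j(u\cdot g+a\cdot e)\bigr)=(u,a),\qquad u\in\F^k,\ a\in\F^r.
\end{equation}
We split a vector $\zeta\in\F^n$ as $(\zeta^0,\zeta^1,\ldots,\zeta^r)$, with $\zeta^0\in\F^k$ and the other components in $\F$.

Let $B$ be the smallest symmetric set containing the supports of all $b_i$ and $e_i$ and the times on which $\xi_0$ depends. Its size is bounded, although its diameter need not be. Let $\Lambda_0=\Lambda(B,\epsilon)$. Let $\Theta$ be an upper bound for $|\Lambda_0|(n+2rw_*)$ that depends only on $p,k,n,\epsilon$, and put $\kappa=\epsilon/(2\Theta)$.

Fix $T$ and a source sequence $x\in\F^{nT}$, extended by zeros. Below, $O(1)$ and $o(1)$ refer to $T\to\infty$. They may depend on the code, but they are uniform in $x$. Partition $\Z$ into cells by Lemma \ref{folner}(b), using $\Lambda_0$ and $\Omega=[0,T)$. The {\it core} of a cell $Q$ is $Q'=\{t:t+B\subseteq Q\}$. At most $\epsilon T$ points of $[0,T)$ lie outside the cores. If $j\notin Q$, then every $z^jb_i$ vanishes on $Q'$, and so
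\begin{equation}\label{own}
(z^j\calL)|_{Q'}=(z^{j+1}\calL)|_{Q'}\qquad(j\notin Q).
\end{equation}

\paragraph{The recursion.}
The encoder sets $v^{(0)}=x$. At step $j=0,1,\ldots$, it chooses $u_j\in\F^k$ and $a_j\in\F^r$ at random and sets
$$v^{(j+1)}=v^{(j)}-z^j(u_j\cdot g+a_j\cdot e).$$
The limit $v$ satisfies $v\equiv v^{(j)}$ modulo $z^j\calL$. The reproduction is $y=\sum_jz^ju_j\cdot g\in L_0$, and the error is
\begin{equation}\label{error}
\Delta=x-y=v+\sum_jz^ja_j\cdot e.
\end{equation}
The aim is to make $v$ look like $P_\delta$ noise on each core while keeping most $a_j$ equal to zero.

Let $j$ belong to the cell $Q$. Define
$$s_j=[v]_{Q+B,z^j\calL},\qquad q_j=[v]_{Q',z^j\calL},\qquad q_j^+=[v]_{Q',z^{j+1}\calL},$$
and let $\sigma_j\in\F^r$ consist of the last $r$ components of $\xi_j(v^{(j)})$. The variables $s_j$, $q_j$ and $\sigma_j$ are known before step $j$. By (\ref{xi}), choosing $(u_j,a_j)$ is the same as choosing $\zeta_j=\xi_j(v^{(j+1)})=\xi_j(v)$, and $a_j^i=\sigma_j^i-\zeta_j^i$.

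Given $s_j$, the map $\zeta_j\mapsto q_j^+$ is an affine surjection from $\F^n$ onto the set of classes that refine $q_j$. Consider the conditional law of $[N]_{Q',z^{j+1}\calL}$ given $[N]_{Q',z^j\calL}=q_j$. Let $\mu_j$ be the measure on $\F^n$ that is uniform on each fiber of the surjection and projects to this law. The encoder chooses $\zeta_j$ as follows, using fresh randomness.
\begin{itemize}
\item For $i=r,r-1,\ldots,1$, take a maximal coupling of the uniform law on $\F$ with the conditional law of $\zeta^i$ under $\mu_j$, given the components already chosen. Draw $\zeta_j^i$ from this coupling, conditioned on the uniform variable being $\sigma_j^i$.
\item With probability $\kappa$, draw $\zeta_j^0$ uniformly from $\F^k$. Otherwise, draw it from its conditional law under $\mu_j$ given $\zeta_j^1,\ldots,\zeta_j^r$.
\end{itemize}
The rule depends on the past only through $(s_j,\sigma_j)$. Let $\theta_j$ be the expected total variation distance between the conditional law of $\sigma_j$ given $s_j$ and the uniform law on $\F^r$. The next lemma is proved in Subsection \ref{sunif}.

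\begin{lemma}\label{unif}
There is a $d_0=d_0(p,k,n,\epsilon)$ such that, if $d^\perp(C)>d_0$, then $\frac1T\sum_{j<T}\theta_j\le\kappa+o(1)$.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{core}, given Lemma \ref{unif}]
Fix a cell $Q\subseteq[0,T)$, and put $\theta_Q=\sum_{j\in Q}(\theta_j+\kappa)$. By (\ref{own}), the class $[v]_{Q',z^j\calL}$ is trivial for $j\le\min Q$, is refined only at steps $j\in Q$, and equals $v|_{Q'}$ for $j>\max Q$.

If $\sigma_j$ were uniform given $s_j$ and $\kappa$ were zero, then $\zeta_j$ would have the law $\mu_j$. The refinement at step $j$ would then have the same conditional law as it has for $N$. Each step $j\in Q$ therefore adds at most $\theta_j+\kappa$ to the total variation distance between the laws of $[v]_{Q',z^j\calL}$ and $[N]_{Q',z^j\calL}$. This distance is thus at most $\theta_Q$ for all $j$. In particular,
\begin{equation}\label{wv}
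\bE\wt(v|_{Q'})\le n|Q|(\delta+\theta_Q).
\end{equation}

Next, let $t_{ij}$ be the $\mu_j$--average of the total variation distance between the uniform law and the conditional law of $\zeta^i$ given $\zeta^{i+1},\ldots,\zeta^r$. By maximality of the couplings, $\Pr\{a_j^i\ne0\}\le\theta_j+\bE t_{ij}$. Changing $s_j$ while keeping $q_j$ fixed only translates $\mu_j$, so $t_{ij}$ is a function of $q_j$.

Suppose for a moment that $q_j$ has the law of $[N]_{Q',z^j\calL}$. The quantity $1-H_{\mu_j}(\zeta^i\mid\zeta^{i+1},\ldots,\zeta^r)$ is the entropy of $\mu_j$ averaged over translations by $M_i/z\calL$, minus the entropy of $\mu_j$ averaged over translations by $M_{i-1}/z\calL$. As $\mu_j$ is uniform on the fibers, projecting to $Q'$ does not change this difference. Its mean is therefore
$$I\bigl(V;\,[N+z^jV]_{Q',z^jM_{i-1}}\bigr),\qquad V\mbox{ uniform on }M_i/M_{i-1}.$$
By data processing, this is at most $J(M_{i-1},M_i)$. Pinsker's inequality and (\ref{cheap}) then bound the mean of $t_{ij}$ by $\sqrt{\ln p}\,\epsilon/\wt(e_i)$. Returning to the actual law of $q_j$, we obtain
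\begin{equation}\label{wa}
\Pr\{a_j^i\ne0\}\le2\theta_Q+\sqrt{\ln p}\;\epsilon/\wt(e_i).
\end{equation}

Only $O(1)$ points of $[0,T)$ lie in cells not contained in $[0,T)$, and steps $j\ge T$ do not affect $[0,T)$. Combining (\ref{error}), (\ref{wv}) and (\ref{wa}),
$$\bE\wt(\Delta|_{[0,T)})\le n\delta T+n\epsilon T+r\sqrt{\ln p}\,\epsilon T+\Theta\sum_{j<T}(\theta_j+\kappa)+O(1).$$
By Lemma \ref{unif}, the fourth term is at most $\epsilon T+o(T)$. Some outcome of the encoder is no worse than the expectation. Since $x$ was arbitrary and $\delta\le D+\epsilon$, the proposition follows.
\end{proof}

\subsection{Proof of Lemma \ref{unif}}\label{sunif}

The sequence $x$ is fixed, and all entropies in this subsection refer to the randomness of the encoder. Put $\omega_t=(\Delta_t,a_t)$, with $\omega_t=0$ for $t<0$. Let $W=\Lambda_0-\Lambda_0+2B$, so that $Q+2B\subseteq j+W$ whenever $j\in Q$. For a finite set $A$, define
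$$A^\circ=\{j:j+W\subseteq A\},\qquad
\calG_j^A=\bigl([\Delta]_{A,z^jL},\ \{a_i:i<j,\ i\in A\}\bigr).$$
The variable $\calG_j^A$ is known before step $j$. It is refined as $j$ grows, and it eventually becomes equivalent to $\omega_A$.

Let $m_j(A)=|(z^jL)|_A:(z^{j+1}L)|_A|$, which is at most $k$. We call $j$ a {\it pivot} of $A$ if $m_j(A)>0$, and we denote the set of pivots by $\Pi(A)$. Clearly $|\Pi(A)|\le n|A|$ and $\Pi(A+t)=\Pi(A)+t$, and $\Pi(A)$ increases with $A$. We call $A$ {\it late} if $A+W$ and $\Pi(A)$ consist of nonnegative integers. For $j\notin A$, put
$$\dfc_j(A)=m_j(A)-H(\calG_{j+1}^A\mid\calG_j^A)\ge0.$$
This measures how far from uniform the effect of step $j$ looks when seen from $A$.

Let $c_j=\xi_j^0(\Delta)\in\F^k$. By (\ref{xi}) and (\ref{error}),
$$v^{(j)}\equiv\Delta-\sum_{i<j}z^ia_i\cdot e\pmod{z^jL},\qquad
c_j=\zeta_j^0+\xi_j^0\Bigl(\sum_{i<j}z^ia_i\cdot e\Bigr).$$
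The last $r$ components of $\xi_j$ vanish on $z^jL$. Hence, for $j\ge0$ and $j\in A^\circ$, the pair $(s_j,\sigma_j)$ is a function of $\calG_j^A$, and the following two facts hold.
\begin{itemize}
\item[(F1)] $\calG_{j+1}^A$ is equivalent to $(\calG_j^A,a_j,c_j)$.
\item[(F2)] The law of $(a_j,c_j)$ given the entire past is a function of $\calG_j^A$. Its mean entropy is $\lambda_j:=H(\zeta_j\mid s_j,\sigma_j)$, and it gives probability at least $\kappa p^{-k}$ to each value of $c_j$.
\end{itemize}

{\it Step 1: a nonuniform effect creates mutual information.} We claim that for a late set $A$ and any finite set $A'$,
\begin{equation}\label{key}
\kappa\sum_{j\in(A')^\circ\setminus A}\dfc_j(A)\le I(\omega_A;\omega_{A'}).
\end{equation}
The sequence $I_j=I(\calG_j^A;\calG_j^{A'})$ increases to the right side. It is therefore enough to show that $I_{j+1}-I_j\ge\kappa\dfc_j(A)$ for every $j\ge0$ in the sum. Put
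$$\alpha=[\Delta]_{A,z^{j+1}L},\qquad\alpha'=[\Delta-z^jc_j\cdot g]_{A,z^{j+1}L},\qquad\calP=(\calG_j^A,\calG_j^{A'}).$$
Changing $u_j$ changes $\Delta$ and $z^jc_j\cdot g$ by the same amount modulo $z^{j+1}L$. Hence $\alpha'$ is known before step $j$. By (F2), applied to $A'$, it is conditionally independent of $(a_j,c_j)$ given $\calP$. With (F1), this gives
$$I_{j+1}-I_j\ge I(\alpha;\calG_{j+1}^{A'}\mid\calG_j^A)=H(\alpha\mid\calG_j^A)-H(\alpha'\mid\calP).$$
Now $\alpha$ is obtained from $\alpha'$ by the conditionally independent translation $z^jc_j\cdot g$. The conditional law of $c_j$ has a uniform component of mass $\kappa$, under which $\alpha$ is uniform on its $p^{m_j(A)}$ possible values. By concavity,
$$H(\alpha\mid\calG_j^A)\ge H(\alpha\mid\calP)\ge\kappa\,m_j(A)+(1-\kappa)H(\alpha'\mid\calP).$$
Thus $I_{j+1}-I_j\ge\kappa[m_j(A)-H(\alpha'\mid\calP)]$. Since $H(\alpha'\mid\calP)\le H(\alpha\mid\calG_j^A)$, the claim follows.

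{\it Step 2: two expansions of one entropy.} Let $A$ be late, with $n|A|<d^\perp(C)$. By (\ref{onto}), $\sum_jm_j(A)=n|A|$, and so $\sum_{j\notin A}m_j(A)\ge r|A|$. Expanding along $\calG_j^A$ and using (F1) and (F2), we get
$$H(\omega_A)\ge\sum_{j\in A^\circ}\lambda_j+r|A|-\sum_{j\notin A}\dfc_j(A).$$
For an upper bound, we expand along
$$\calH_j=\bigl([v]_{A,z^j\calL},\ \{a_i:i<j,\ i\in A+B\}\bigr).$$
This variable is deterministic for $j=0$, and by (\ref{error}) it eventually determines $\omega_A$. Since the basis $b_1,\ldots,b_n$ is supported in $B$, it is refined only at steps $j\in A+B$. Each step adds entropy at most $2n$. For $j\in A^\circ$, the variable $\calH_j$ determines $s_j$, and $\calH_{j+1}$ is a function of $(\calH_j,\sigma_j,\zeta_j)$. Such a step therefore adds at most $H(\sigma_j\mid s_j)+\lambda_j$. Comparing the two bounds, and writing $\rho_j=r-H(\sigma_j\mid s_j)\ge0$, we obtain
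\begin{equation}\label{two}
\sum_{j\in A^\circ}\rho_j\le\sum_{j\notin A}\dfc_j(A)+2n\,|(A+B)\setminus A^\circ|.
\end{equation}

{\it Step 3: a scale with little mutual information.} Let $0<\eta<1/4$. Put $B_0=W$. For $\ell\ge1$, let $\Lambda_\ell=\Lambda(B_{\ell-1},\eta/|B_{\ell-1}|)$, and let $B_\ell$ be the smallest symmetric set containing
$$B_{\ell-1},\qquad W-\Lambda_\ell,\qquad\Pi(\Lambda_\ell)-\Lambda_\ell.$$
We use these sets for $\ell\le2\lceil2n/\eta\rceil+3$. Their sizes are bounded in terms of $p,k,n,\epsilon,\eta$. Let $d_0$ be $n$ times such a bound, and assume $d^\perp(C)>d_0$.

Define
$$\bar H(A)=\frac1T\sum_{t=0}^{T-1}H(\omega_{A+t}),\qquad h_\ell=\bar H(\Lambda_\ell)/|\Lambda_\ell|\in[0,2n].$$
Some $\ell$ in the above range satisfies $h_\ell-h_{\ell+2}\le\eta$. Put $\Omega=\Lambda_{\ell+2}$. Apply Lemma \ref{folner}(b) with $\Lambda_{\ell+1}$, and intersect the cells with $\Omega$. This gives a partition $\Omega=A_1\cup\cdots\cup A_m$. The choices of $\ell$ and of the partition may depend on $T$ and $x$. For a given code they range over a finite set, so the $o(1)$ terms below are uniform.

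By both parts of Lemma \ref{folner}, at most $2\eta|\Omega|/|B_\ell|$ points $t\in\Omega$ fail to have $t+B_\ell$ inside their own piece. Consequently,
\begin{equation}\label{sizes}
\sum_i|A_i+B_\ell|\le(1+2\eta)|\Omega|,\qquad\sum_i|A_i^\circ|\ge(1-2\eta)|\Omega|.
\end{equation}
By (\ref{shearer}), $\bar H(A_i+W)\le h_\ell|A_i+B_\ell|+o(1)$, and hence
\begin{equation}\label{tc}
\sum_i\bar H(A_i+W)-\bar H(\Omega)\le(4n+1)\eta|\Omega|+o(1).
\end{equation}

For all but $O(1)$ values of $t\in[0,T)$, all the sets $A_i+t$ are late. For these $t$, apply (\ref{key}) with $A=A_i+t$ and $A'=\bigcup_{i'<i}(A_{i'}+W+t)$. By the chain rule, the sum over $i$ of the right sides is at most $\sum_iH(\omega_{A_i+W+t})-H(\omega_{\Omega+t})$. Doing the same with the pieces in the reverse order, and adding, we get
\begin{equation}\label{inside}
\kappa\sum_i\ \sum_{j\in(\Omega\setminus A_i)+t}\dfc_j(A_i+t)\le2\Bigl[\sum_iH(\omega_{A_i+W+t})-H(\omega_{\Omega+t})\Bigr].
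\end{equation}

It remains to account for pivots outside $\Omega$. Since $A_i$ lies in a translate of $\Lambda_{\ell+1}$, we have $\Pi(A_i)\subseteq t'+B_{\ell+1}$ for every $t'\in A_i$. By Lemma \ref{folner}(a), the pieces that have a pivot outside $\Omega$ have total size at most $\eta|\Omega|$. The terms $\dfc_j(A_i+t)$ with $j\notin\Omega+t$ therefore add up to at most $n\eta|\Omega|$.

Now sum (\ref{two}) over the sets $A_i+t$, and average over $t$. By (\ref{sizes}), (\ref{tc}) and (\ref{inside}),
$$(1-2\eta)\,\frac1T\sum_{j<T}\rho_j\le\frac{2(4n+1)\eta}{\kappa}+n\eta+8n\eta+o(1).$$
Pinsker's inequality gives $\theta_j^2\le\rho_j\ln p$. By the Cauchy--Schwarz inequality, the lemma follows once $\eta$ is small enough in terms of $p$, $n$ and $\kappa$. \qed

\subsection{Proofs of the Theorems and Corollaries}

\begin{proof}[Proof of Theorems \ref{thm1} and \ref{thm2}]
By Lemma \ref{avg}(b), a sufficiently small value of $\Gamma^*(C)$ forces $d^\perp(C)>d_0$. Proposition \ref{core} therefore shows that $\Dmax(C)-D$ is small whenever $\Gamma^*(C)$ is sufficiently small, uniformly over all codes. Theorem \ref{thm1} now follows from Lemma \ref{avg}(a), and Theorem \ref{thm2}(a) follows from Proposition \ref{balanced}. Theorem \ref{thm2}(b) follows from the two parts of Lemma \ref{avg}.
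\end{proof}

\begin{proof}[Proof of Corollary \ref{cor1}]
Necessity in (a) and (b) is Theorem \ref{thm2}(b). For sufficiency, let $E$ be spanned by vectors of weight at most $w$, with $m=\dim E\ge1$. We check that $\dim(E\cap C)\le km/n$.

(a) If $\dfree(C)>w$, then $E\not\subseteq C$, and so $\dim(E\cap C)=m-1\le km/n$.

(b) The inequality can fail only if $C\subseteq E\ne K^n$. In that case, extend $E$ by unit vectors to a hyperplane. The cofactors of a basis of weight at most $w$ give a nonzero vector of $C^\perp$ of weight at most $nw^{n-1}$. Hence $d^\perp(C)>nw^{n-1}$ suffices. For a single code, $d^\perp(C)=\infty$ says exactly that the generators are linearly independent over $\F(z)$.

(c) The $k\times k$ minors of $[I_k\,|\,G']$ are, up to sign, the square minors of $G'$, including the empty one. They are nonzero polynomials in $\vartheta$ with pairwise disjoint sets of monomials, and so they are linearly independent over $\F(z)$. By the Laplace expansion, $C$ meets trivially every $r$--dimensional subspace defined over $\F(z)$. Hence $\dim(E\cap C)\le\max\{0,m-r\}\le km/n$ for every $w$.
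\end{proof}

\begin{proof}[Proof of Corollary \ref{cor2}]
By Theorem \ref{thm1}, $\Dmax(C)=D$, and so
\begin{equation}\label{ground}
\min_xZ_T(\beta,x)\ge e^{-\beta nT(D+o(1))}.
\end{equation}
Let $\pi_\beta$ be the product measure on $\F^{nT}$ that is proportional to $e^{-\beta\wt(\cdot)}$. By (\ref{dprm}),
$$\min_xZ_T(\beta,x)=e^{nT\beta\phi(\beta)}\,Y_T(\beta),\qquad Y_T(\beta):=p^{rT}\min_x\pi_\beta(x+C_T)\le1.$$
By (\ref{ground}), $Y_T(\beta_c)\ge e^{-o(T)}$. For $\beta<\beta_c$, the measure $\pi_\beta$ is the convolution of $\pi_{\beta_c}$ with a probability measure, so $Y_T(\beta)\ge Y_T(\beta_c)$. This proves the claim for $\beta\le\beta_c$. For $\beta>\beta_c$, combine (\ref{ground}) with $Z_T(\beta,x)^{1/\beta}\le Z_T(\beta_c,x)^{1/\beta_c}$.
\end{proof}

\section{Conclusion}

For linear time--invariant tree codes over a prime field, with fixed $k$ and $n$ and the Hamming distortion measure, we have shown the following. (i) Approaching the distortion--rate function of the uniform source on the average is equivalent to approaching it in the worst case. (ii) Both happen for codes that are balanced with respect to vectors of low weight. For $k=n-1$ and $k=1$, they happen exactly when the free distance, respectively the dual free distance, grows. (iii) For codes that attain the distortion--rate function, the DPRM free energy is the exact worst--case value, although neither the code nor the source sequence is random.

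Three questions remain open. The first is the true dependence of $\Dmax-D$ on $\Dav-D$ and on the free distance. The second is a necessary and sufficient algebraic condition for $1<k<n-1$. The third is the extension to other distortion measures and to nonlinear time--invariant decoders.

\end{document}
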